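# Preconditioning and Diagonalizing Ill-Conditioned Nonsingular Symmetric Integer Matrices in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsingular $n\times n$ matrix with $\ell$-bit integer entries can have a condition number exponential in $n\ell$. The usual remedy, a longer working precision, then multiplies the cost by $n$. We give a deterministic refinement method that avoids this factor. For a symmetric integer matrix $A$, it either reports that $A$ is singular or computes all eigenvalues with relative error $\varepsilon$, together with a matrix $Z$ for which $Z^TAZ$ is within $\varepsilon$ of a diagonal matrix of signs. It uses $\tilde O(n^\omega(\ell+\log(1/\varepsilon)))$ bit operations, where $\omega$ is an exponent of matrix multiplication and $\tilde O$ hides logarithmic factors. Consequently, positive definiteness of a symmetric integer matrix and the sign of an integer determinant are decided deterministically in $\tilde O(n^\omega\ell)$ bit operations. Combined with a known randomized algorithm for the fractional part of the inverse, the method gives the exact inverse of every nonsingular integer matrix in an expected $\tilde O(n^3\ell)$ bit operations. This matches the worst-case size of the output up to logarithmic factors.

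**Keywords:** ill-conditioned matrix, iterative refinement, preconditioning, high relative accuracy, inertia, bit complexity.

## 1. Introduction

Let a system

$$Ax=b \tag{1}$$

of order $n$ be given, with a matrix that is stored exactly in fixed point. After scaling by a power of two, we may assume that $A$ belongs to

$$\mathcal M(n,\ell)=\{A\in\mathbb R^{n\times n}:\ \|A\|\le1,\ \ 2^\ell A\in\mathbb Z^{n\times n}\},$$

where $\ell\ge1$ is an integer and $\|\cdot\|$ is the spectral norm. For an integer matrix, $\ell$ exceeds the length of the entries by about $\log n$. If $A$ is nonsingular, then

$$|\det A|\ge2^{-n\ell}. \tag{2}$$

Nevertheless, the logarithm of $\kappa=\|A\|\|A^{-1}\|$ can be of order $n\ell$. A factorization that resolves the small singular values by working with $\log\kappa$ bits then costs $n$ times as much as a product of two matrices like $A$. We ask whether this price has to be paid.

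Wilkinson's iterative refinement [13] corrects an approximate solution of a symmetric positive definite (SPD) system by means of a computed Cholesky factor. It relies on a working precision of more than $\log\kappa$ bits. Wu et al. [25] factor the better conditioned matrix $\alpha I+A$ instead. Salkuyeh and Fahim [17] add a second step,

$$x_{m+1}=x_m+(\alpha I+A)^{-1}\big[\,b-Ax_m+\beta(x_m-x_{m-1})\,\big],$$

and determine all $\beta$ for which this converges. The shift, however, only exchanges digits for iterations. The two characteristic roots belonging to an eigenvalue $\lambda$ satisfy $(1-\mu_1)(1-\mu_2)=\lambda/(\alpha+\lambda)$. Hence the convergence factor is at least $1-\sqrt{\lambda_{\min}/(\alpha+\lambda_{\min})}$ for every $\beta$.

A second approach is to construct a preconditioner that removes the ill-conditioning. The methods of Rump [16] and of Ogita and Oishi [14] do so by repeated low-precision factorizations, but they multiply full matrices in a precision that grows to about $\log\kappa$ bits. When only a few singular values are small, these can be treated separately [15, 23]. For many structured classes, small singular values can be found with high relative accuracy in ordinary precision [9]. For general matrices, the eigenvalue algorithms that run in nearly matrix multiplication time [1, 18, 19] bound absolute errors, so they again need $\log\kappa$ bits to resolve the smallest eigenvalue.

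A third approach is exact arithmetic. Let $\omega\in[2,3]$ be such that matrices of order $n$ can be multiplied with $O(n^\omega)$ ring operations, and let $\tilde O$ hide powers of the logarithms of the order and of the number of bits. Storjohann [20] computes $\det A$ and solves (1) in an expected $\tilde O(n^\omega\ell)$ bit operations. Birmpilis, Labahn and Storjohann [3] made the solution of (1) deterministic. These algorithms do not decide whether $A$ is positive definite. To our knowledge, the best bounds for that question are $\tilde O(n^{\omega+1}\ell)$ by Chinese remaindering and about $n^{2.7}\ell$ by the Monte Carlo characteristic polynomial algorithm of Kaltofen and Villard [12]. The condition number also appears in exact inversion, for which Storjohann [22] obtained an expected cost of $\tilde O(n^3(\ell+\log\kappa))$.

In this paper we remove the condition number from these costs. Put $w=\ell+\log(2n/\varepsilon)$. For symmetric $A\in\mathcal M(n,\ell)$, our method decides singularity deterministically in $\tilde O(n^\omega w)$ bit operations. If $A$ is nonsingular, it also returns an eigendecomposition of relative accuracy $\varepsilon$ and a preconditioner of $\tilde O(n^2w)$ bits (Theorem 3). We derive from it tests for definiteness and for the sign of the determinant, a refinement for (1) whose cost does not depend on $\kappa$, and randomized exact inversion in $\tilde O(n^3\ell)$ bit operations.

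The method rests on two facts. First, by (2), at most $n/2^j$ singular values lie below $2^{-2^j\ell}$, so the dimension can be halved whenever the precision is doubled. Second, the long columns of a preconditioner $Z$ need only $O(w)$ bits after the binary point. Hence $Z^TAZ$ is well conditioned and has *exactly* representable entries of $O(w)$ bits, and many refinement steps with it can be taken at once.

The closest earlier work is [3], where a 2-adic trade-off between dimension and precision removes the powers of two from the determinant. Our construction can be read as its counterpart for the real absolute value. Integer transformations that improve conditioning while keeping the entries short were used by Clarkson [6]. Refinement with exact integer residuals appears in [24], and taking many steps at once is the high-order lifting of [20].

Section 2 presents the method, its analysis and its consequences. Section 3 contains examples and a comparison of costs, and Section 4 concludes.

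## 2. New method

Logarithms are to base two, and cost means the number of bit operations. A matrix has *length* $p$ if its entries are multiples of $2^{-p}$ of modulus at most $2^p$. Sums and products are computed exactly, and a product of order $k$ and length $p$ costs $\tilde O(k^\omega p)$. To compute a matrix *within* $\delta$ means to produce an approximation with error at most $\delta$ in norm. The approximation is rounded to the length that this requires, and it is symmetric if the target is.

We shall use the following known result. Eigenvalues are numbered in increasing order.

**Theorem 1.** (Ostrowski; see [11, Theorem 4.5.9]) *If $S$ is symmetric and $X$ is square with $\|X^TX-I\|\le\varepsilon<1$, then $\lambda_i(XSX^T)=t_i\lambda_i(S)$ with $|t_i-1|\le\varepsilon$ for every $i$.*

Our first aim is a deterministic eigensolver with absolute error $2^{-p}$ whose cost is nearly linear in $p$. It follows the spectral divide-and-conquer scheme of [1, 8, 18], with deterministic replacements for the random choices. In Lemmas 1–3 and Theorem 2, matrices have order $k$ and $p\ge\log2k$. The first lemma collects standard techniques [5, 8].

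**Lemma 1.** *Let $B$ have length $O(p)$ and let $\|B^{-1}\|\le2^{O(p)}$. Then $B^{-1}$ and the polar factor $B(B^TB)^{-1/2}$ can be computed within $2^{-p}$ at cost $\tilde O(k^\omega p)$. For symmetric $B$, the polar factor is $\operatorname{sign}(B)$.*

**Proof.** Since $B^{-1}=(B^TB)^{-1}B^T$, it suffices to invert an SPD matrix $M$ with spectrum in $[2^{-s},2^s]$, where $p\le s=O(p)$. Split $M$ into halves and put $F=M_{11}^{-1}M_{12}$ and $S=M_{22}-M_{21}F$. Then

$$M^{-1}=\begin{pmatrix}M_{11}^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-F\\I\end{pmatrix}S^{-1}\begin{pmatrix}-F^T&I\end{pmatrix}.$$

The spectra of $M_{11}$ and $S$ lie in the same interval, and every factor has norm $2^{O(s)}$. For an error $2^{-t}$ with $t\ge2s$, it is therefore enough to perform the two recursive inversions and all roundings within $2^{-t-cs}$, with an absolute constant $c$. The computed $S$ is then within $2^{-2s}$ of the exact one, so all spectra in the recursion stay in $[2^{-s-1},2^{s+1}]$. The depth is $\lceil\log k\rceil$, and all lengths are $O(p\log2k)$. This gives the cost.

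Now let $B$ be symmetric, with eigenvalue moduli in $[2^{-s},2^s]$, where $s=O(p)$ is a power of two. The step $B\leftarrow2^{-s/2}(B+B^{-1})/2$ preserves $\operatorname{sign}(B)$ and halves $s$. Once $s=1$, use $B\leftarrow(B+B^{-1})/2$, which squares $(x-1)/(x+1)$ for each eigenvalue modulus $x$. In total $O(\log 2p)$ steps suffice. Each amplifies small errors by at most $2^{O(p)}$, so a precision of $O(p\log 2p)$ bits is enough. For general $B$, the polar factor is the upper right block of the sign of $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. $\square$

**Lemma 2.** *Let the symmetric matrix $S$ and the numbers $t_0$ and $h_0>0$ have length $O(p)$. At cost $\tilde O(k^\omega p)$ one finds $t\in[t_0,t_0+h_0]$, of length $O(p)$, whose distance from the spectrum of $S$ is at least $h_0/(9k)^4$.*

**Proof.** Define

$$f(t,h)=h^2\operatorname{tr}\big((S-tI)^2+h^2I\big)^{-1}=\sum_\lambda\frac{h^2}{(\lambda-t)^2+h^2}\le k .$$

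Let $h'=h/64$ and $t_i'=t+ih'$ for $0\le i\le63$. We claim that the average of the values $f(t_i',h')$ is at most $f(t,h)/3$. Fix an eigenvalue $\lambda$ and put $d=|\lambda-t|$.

*Case 1:* $d\le2h$. Then $\lambda$ contributes at least $1/5$ to $f(t,h)$. Its contribution to the average is at most $\frac{2}{64}\sum_{i\ge0}(1+i^2)^{-1}<4.2/64<1/15$.

*Case 2:* $d>2h$. Then $|\lambda-t_i'|\ge d/2$. The contribution to each $f(t_i',h')$ is at most $4h'^2/d^2\le\frac{5}{4096}\,h^2/(d^2+h^2)$.

This proves the claim. Evaluate the 64 values within $1/20$ by Lemma 1 and move to the pair with the smallest computed value. The new value of $f$ is at most $f/3+1/10$. After $\lceil\log_3 3k\rceil$ such steps from $(t_0,h_0)$ we have $f(t,h)<1/2$, so no eigenvalue is within $h$ of $t$. At that point $h\ge h_0/(9k)^4$, and $t$ has increased by at most $h_0$. $\square$

The next lemma replaces the usual random basis of an invariant subspace. Its selection rule and determinant count are modelled on online row sampling [7].

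**Lemma 3.** *There is an absolute constant $c$ with the following property. Suppose that an orthogonal projector $\Pi$ is given within $2^{-p-c\log^22k}$. Then some matrix whose columns are an orthonormal basis of the range of $\Pi$ can be computed within $2^{-p}$ at cost $\tilde O(k^\omega p)$.*

**Proof.** We construct bases of both the range and the kernel. The trace gives the rank. Replacing $\Pi$ by $I-\Pi$ if necessary, we may assume that the kernel has dimension $r\le k/2$. Put

$$\delta=(16k)^{-3},\qquad M=I-\Pi+\delta I .$$

For an index set $\mathcal I$, let $\pi_i$ be the minimum of $x^TMx$ over the vectors with $x_i=1$ that are supported on $\{i\}\cup\{j\in\mathcal I:j<i\}$. We first find $\mathcal I$ such that

$$\pi_i\ge\frac1{8k}\quad(i\in\mathcal I),\qquad\pi_i\le\frac1{2k}\quad(i\notin\mathcal I). \tag{3}$$

Proceed recursively, with $k$ fixed in the thresholds. For a matrix of order one, select its index if the entry is at least $1/(4k)$. For a larger matrix, select $\mathcal I_1$ from the leading half. Then form the Schur complement

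$$M'=M_{22}-M_{2,\mathcal I_1}M_{\mathcal I_1\mathcal I_1}^{-1}M_{\mathcal I_1,2}$$

on the trailing half and select from it. For indices in the trailing half, $M$ and $M'$ define the same numbers $\pi_i$.

Compute $M$ and each Schur complement within $\delta/(4k)$. As long as the spectra lie in $[\delta/2,4]$, each such error changes the quadratic form by a factor in $[1-\frac1{2k},1+\frac1{2k}]$. A branch of the recursion meets at most $1+\lceil\log k\rceil\le k$ of these factors, and their product lies in $[1/2,2]$. Hence the spectra do stay in $[\delta/2,4]$, and the number tested for index $i$ lies in $[\pi_i/2,2\pi_i]$. This proves (3). The selection costs $\tilde O(k^\omega)$ by Lemma 1.

Let $s=|\mathcal I|$, and let $\mathcal J$ be the complement of $\m  I$. If $s\ge r$, then, since $I-\Pi$ has rank $r$,

$$(8k)^{-s}\le\prod_{i\in\mathcal I}\pi_i=\det M_{\mathcal{II}}\le2^r\delta^{s-r}.$$

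This gives $3(s-r)\le s$. So in every case $s\le3r/2\le3k/4$.

By (3), the Schur complement of $M_{\mathcal{II}}$ in $M$ has diagonal entries at most $1/(2k)$, and hence norm at most $1/2$. Its inverse is $(M^{-1})_{\mathcal{JJ}}$, which is therefore $\succeq2I$. Since $M^{-1}\preceq\Pi/\delta+I$, we obtain

$$\Pi_{\mathcal{JJ}}\succeq\delta I .$$

Order the indices of $\mathcal J$ first and set

$$F=\Pi_{\mathcal{JJ}}^{-1}\Pi_{\mathcal{JI}},\qquad K=\begin{pmatrix}I&-F\\F^T&I\end{pmatrix}.$$

The first block column of $K$ lies in the range of $\Pi$, and $K^TK=\operatorname{diag}(I+FF^T,I+F^TF)$. Hence the polar factor $O$ of $K$ satisfies $O^T\Pi O=\operatorname{diag}(I,\Pi')$, where $\Pi'$ is an orthogonal projector of order at most $3k/4$.

The matrices $\Pi_{\mathcal{JJ}}^{-1}$, $K$ and $K^{-1}$ have norms $(2k)^{O(1)}$. Thus computing $O$ and $\Pi'$ from the given approximation by Lemma 1 loses only $O(\log2k)$ bits. Repeat the construction with $\Pi'$. After $O(\log2k)$ rounds, the product of the orthogonal factors diagonalizes $\Pi$, and $O(\log^22k)$ bits have been lost. $\square$

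To keep the recursion shallow, we balance the *numbers* of eigenvalues on the two sides of a split, as is done for polynomial roots in [2]. The splitting point comes from a principal submatrix, in the spirit of median-of-medians selection.

**Theorem 2.** *Let $S$ be symmetric of length $O(p)$. At cost $\tilde O(k^\omega p)$ one can deterministically compute $\hat O$ and a diagonal $\Lambda$, both of length $O(p)$, such that for some orthogonal $O$,*

$$\|\hat O-O\|\le2^{-p},\qquad\|O^TSO-\Lambda\|\le2^{-p}.$$

**Proof.** The case $k=1$ is trivial. Let $h=2^{-p-4}$, $m=\lfloor k/2\rfloor$ and $i=\lceil m/2\rceil$. Let $\mu$ be the $i$th eigenvalue of the leading submatrix of order $m$. A recursive call with tolerance $h$ gives $\tau$ with $|\tau-\mu|\le h$. By Lemma 2, find

$$t_-\in[\tau-3h,\tau-2h],\qquad t_+\in[\tau+2h,\tau+3h]$$

at distance $2^{-O(p)}$ from the spectrum of $S$. The matrices $\operatorname{sign}(S-t_\pm I)$ give the spectral projectors for $(-\infty,t_-)$, $(t_-,t_+)$ and $(t_+,\infty)$. By Lemmas 1 and 3, we can compute orthonormal bases $O_-,O_0,O_+$ of their ranges to any prescribed $O(p)$ bits.

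The exact bases block diagonalize $S$, and the middle block is within $3h$ of $\tau I$. Compute the two outer blocks within $h$ and diagonalize them recursively with tolerance $h$. Then $\|O^TSO-\Lambda\|\le3h$. Multiplying the computed bases and rounding gives $\|\hat O-O\|\le8h$.

Let $k_\pm$ be the orders of the outer blocks. By Cauchy's interlacing theorem, $S$ has at least $i\ge m/2$ eigenvalues $\le\mu$ and at least $m-i+1\ge m/2$ eigenvalues $\ge\mu$. Since $t_-<\mu<t_+$, we have $k_\pm\le k-m/2$. Together with $k_-+k_+\le k$ and $m\le k/2$, this gives

$$m^2+k_-^2+k_+^2\le m^2+(k-m/2)^2+(m/2)^2\le k^2 .$$

Hence, at each depth of the recursion, the $\omega$th powers of the orders sum to at most $k^\omega$. Each of the three orders is at most $5k/6$, so the depth is $O(\log2k)$. All tolerances and lengths therefore involve $O(p)$ bits, and the cost follows. $\square$

We now turn to matrices with few columns and long entries. Let $v\ge\log2n$ be an integer, which plays the role of the working precision.

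**Lemma 4.** *Let $1\le k\le a\le n$. Let $X$ and $X'$ be of size at most $n\times a$ and length $O(nv/a)$, and let $Y$ be of size at most $a\times k$ and length $O(nv/k)$. Then $XY$ and $X^TX'$ cost $\tilde O(n^\omega v)$.*

**Proof.** Cut the entries of $Y$ into $\lceil a/k\rceil$ pieces of $O(nv/a)$ bits, and place the pieces side by side in a matrix with $O(a)$ columns. Either product then consists of $O(n/a)$ products of order $a$, with total cost $\tilde O(n^2a^{\omega-2}v)$. Recombining the pieces costs $\tilde O(n^2v)$. $\square$

The next lemma is a real version of high-order lifting [20]. It computes the scaled residuals of iterative refinement by doubling, and only afterwards the corrections.

**Lemma 5.** *Let $G$ be of size $m\times m$ and $C$ of size $m\times k$, with $m,k\le n$. Suppose that both have length $O(v)$ and that $\|G^{-1}\|\le2$. If $p=O(nv/k)$, then $G^{-1}C$ can be computed within $2^{-p}$ at cost $\tilde O(n^\omega v)$.*

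**Proof.** Multiply $G$ and $C$ by a common power of two to make them integral. For integer matrices, write $B\equiv B'$ if $G^{-1}(B-B')$ is integral. Define $\operatorname{red}(B)=B-GY$, where $Y$ is an integer matrix whose entries are within $1$ of those of $G^{-1}B$. Then $\operatorname{red}(B)\equiv B$, and the entries of $\operatorname{red}(B)$ are at most $m\max|g_{ij}|$ in modulus. If $B$ has length $O(v)$ and $O(n)$ columns, then $\operatorname{red}(B)$ costs $\tilde O(n^\omega v)$ by Lemma 1.

If $R\equiv2^aI$, then $RB\equiv2^aB$ for every integer matrix $B$. Put $R_0=2^vI$ and $C_0=C$, and compute

$$R_{i+1}=\operatorname{red}(R_i^2),\qquad[C_{2^i},\dots,C_{2^{i+1}-1}]=\operatorname{red}\big(R_i[C_0,\dots,C_{2^i-1}]\big).$$

By induction, $R_i\equiv2^{2^iv}I$ and $C_j\equiv2^{jv}C$. Let $N=\lceil p/v\rceil+1$. Since $Nk=O(n)$, all of $C_1,\dots,C_N$ are obtained from $O(\log2n)$ products and reductions with $O(n)$ columns.

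The matrices $Y_j=G^{-1}(2^vC_{j-1}-C_j)$ are integral and of length $O(v)$. They are all found exactly by one more product with an approximate inverse, followed by rounding. Finally,

$$G^{-1}C=\sum_{j=1}^N2^{-jv}Y_j+2^{-Nv}G^{-1}C_N .$$

The entries of $G^{-1}C_N$ have modulus at most $1$, so the last term has norm at most $n2^{-Nv}\le2^{-p}$. $\square$

We can now describe the method. Let $A\in\mathcal M(n,\ell)$ be symmetric. A *state* consists of an $n\times m$ matrix $Z$, a diagonal matrix $\Lambda$ of order $m$, and an $n\times k$ matrix $U$, where $m+k=n$. The entries of $Z$ and $U$ are multiples of $2^{-v}$. The matrix $\Lambda$ holds the eigenvalues found so far, and $U$ roughly spans the remaining invariant subspace.

For $0<\theta\le1$, we call the state *$(\theta,\eta)$-accurate* if the diagonal entries of $\Lambda$ have moduli in $[\theta,2]$ and there exist a real matrix $W$ and a symmetric $S$ with $\|S\|\le1$ such that

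$$\|W-U\|\le\eta,\qquad\|Y^TY-I\|\le\eta,\qquad\|D^{-1}Y^TAYD^{-1}-\operatorname{diag}(\Sigma,S)\|\le\eta. \tag{4}$$

Here

$$\Sigma=\operatorname{sign}(\Lambda),\qquad Y=[\,Z|\Lambda|^{1/2},\,W\,],\qquad D=\operatorname{diag}(|\Lambda|^{1/2},\theta^{1/2}I_k),$$

so that $YD^{-1}=[Z,\theta^{-1/2}W]$. The matrices $W$ and $S$ occur only in the analysis.

A *stage* with new threshold $\theta'\le\theta$ uses the tolerance $\xi=2^{-v}\theta'$ and has three steps.

(a) Form $G=Z^TAZ$ and $C=Z^TAU$ exactly. Compute $\hat H$ within $\xi$ of $H=U-ZG^{-1}C$.

(b) Apply Theorem 2 to $\hat H^TA\hat H$ with tolerance $\xi$. Write the output as $\hat O=[\hat O_a,\hat O_r]$ and $\operatorname{diag}(\Lambda_a,\Lambda_r)$, where $\Lambda_a$ holds the entries of modulus at least $\theta'$.

(c) Obtain $Z_a$ from $\hat H\hat O_a|\Lambda_a|^{-1/2}$, and $U'$ from $\hat H\hat O_r$, by rounding each entry to a multiple of $2^{-v}$ with error at most $2^{-v}$. The new state is $[Z,Z_a]$, $\operatorname{diag}(\Lambda,\Lambda_a)$, $U'$.

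**Lemma 6.** *Let the state be $(\theta,\eta)$-accurate, where $8n2^{-v}\le\eta\le1/128$. Then*

$$\|G^{-1}\|\le1.01,\qquad\|AZ\|\le2,\qquad|\det A|\le(2\theta^{1/2})^k, \tag{5}$$

*and the new state is $(\theta',16\eta)$-accurate.*

**Proof.** By (4), $\|G-\Sigma\|\le\eta$. Hence $\|G^{-1}\|$, $\|Y\|$ and $\|Y^{-1}\|$ are at most $1.01$, and so is the norm of $K=D^{-1}Y^TAYD^{-1}$. Since $\|D\|\le\sqrt2$,

$$\big\|A[Z,\theta^{-1/2}W]\big\|=\|Y^{-T}DK\|\le1.5 .$$

This bounds $\|AZ\|$. It also gives $\|Ax\|\le2\theta^{1/2}\|x\|$ on the $k$-dimensional range of $W$. So $k$ singular values of $A$ are at most $2\theta^{1/2}$. The others are at most $1$, and (5) follows.

Next we show that $H$ is close to $W$, although $U$ has few correct digits. Let $P=I-ZG^{-1}Z^TA$, so that $H=PU$, $PZ=0$ and $Z^TAP=0$. From (4),

$$\|Z^TAW\|\le\eta\theta^{1/2},\qquad\|Z\|\le1.01\,\theta^{-1/2},$$

and therefore $\|PW-W\|\le2\eta$. Since $PY=[0,PW]$, we get $\|P\|\le2$. Thus

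$$\|H-W\|\le\|P\|\|U-W\|+\|PW-W\|\le4\eta,\qquad Z^TAH=0. \tag{6}$$

In particular, $\|H\|\le1.05$.

Let $O=[O_a,O_r]$ be the orthogonal matrix that Theorem 2 provides in step (b). Then

$$\|O^TH^TAHO-\operatorname{diag}(\Lambda_a,\Lambda_r)\|\le4\xi\le\eta\theta',\qquad\|\hat H\hat O-HO\|\le3\xi. \tag{7}$$

The first inequality shows that $\|\Lambda_a\|\le2$. Put $W'=HO_r$ and $S'=\Lambda_r/\theta'$, and write $Z_a=HO_a|\Lambda_a|^{-1/2}+\Delta$. By the second inequality and step (c), both $\|\Delta\|$ and $\|W'-U'\|$ are at most $(n+3)2^{-v}\le\eta$.

Let $Y'$, $D'$ and $\Sigma'$ belong to the new state, and put $Y_*=[Z|\Lambda|^{1/2},HO]$. By (6), $Y_*$ is within $4\eta$ of $Y\operatorname{diag}(I,O)$. Also $\|Y'-Y_*\|\le\sqrt2\,\eta$. It follows that $\|Y_*^{-1}\|\le1.05$ and

$$\|Y'^TY'-I\|\le\eta+2(1.01)(6\eta)+(6\eta)^2\le16\eta .$$

Since $Z^TAH=0$, the matrix $K_*=D'^{-1}Y_*^TAY_*D'^{-1}$ is block diagonal with leading block $G$. The diagonal entries of $D'$ are at least $\theta'^{1/2}$, so (7) gives

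$$\|K_*-\operatorname{diag}(\Sigma',S')\|\le\eta .$$

It remains to include the rounding error $\Delta$. We have

$$Y'D'^{-1}=Y_*D'^{-1}(I+F),\qquad F=D'Y_*^{-1}[0,\Delta,0],\qquad\|F\|\le2\eta .$$

Hence $D'^{-1}Y'^TAY'D'^{-1}=(I+F)^TK_*(I+F)$ is within $6\eta$ of $\operatorname{diag}(\Sigma',S')$. $\square$

The following theorem is our main result.

**Theorem 3.** *Let $A\in\mathcal M(n,\ell)$ be symmetric, let $0<\varepsilon\le1/2$, and put $w=\ell+\log(2n/\varepsilon)$. A deterministic algorithm of cost $\tilde O(n^\omega w)$ decides whether $A$ is singular. If $A$ is nonsingular, the algorithm returns a matrix $Z$ and a nonsingular diagonal matrix $\Lambda$ with the following properties.*

1. *$\|Z^TAZ-\operatorname{sign}(\Lambda)\|\le\varepsilon$.*
2. *The entries of $Z$ are multiples of $2^{-v}$ with $v=O(w)$. The columns form blocks $Z_j$, $1\le j\le\log n+1$, where $Z_j$ has at most $n/2^{j-1}$ columns and length $O(2^jw)$. In particular, $Z$ occupies $O(n^2w\log2n)$ bits.*
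3. *$A=X\Lambda X^T$ for a real matrix $X$ with $\|X^TX-I\|\le\varepsilon$ and $\|X-V\|\le\varepsilon$, where $V=Z|\Lambda|^{1/2}$.*
4. *$|\lambda_i(A)-\lambda_i(\Lambda)|\le\varepsilon|\lambda_i(\Lambda)|$ for every $i$.*

**Proof.** Choose

$$v=\ell+\lceil\log(2^{14}n^6/\varepsilon)\rceil,\qquad\eta_j=16^j\cdot8n2^{-v},\qquad\theta_0=1,\qquad\theta_j=4^{-2^j\ell-1}\quad(j\ge1). \tag{8}$$

For $j\le\log n+1$ we have $\eta_j\le\varepsilon/(128n)$. Start with $m=0$ and $U=I$. This state is $(\theta_0,\eta_0)$-accurate, with $W=I$ and $S=A$. Stage $j$ uses the threshold $\theta_j$, and by Lemma 6 it produces a $(\theta_j,\eta_j)$-accurate state.

If $k>n/2^j$ after stage $j$, then (5) gives $|\det A|\le2^{-2^j\ell k}<2^{-n\ell}$. By (2), $A$ is singular, and we stop. If this never happens, then $k=0$ after at most $\lfloor\log n\rfloor+1$ stages. In that case (4) reads

$$\|V^TV-I\|\le\eta,\qquad Z^TAZ=\Sigma+E,\qquad\|E\|\le\eta,$$

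with $\eta\le\varepsilon/(128n)$. So $A$ is nonsingular and property 1 holds.

Stage $j$ begins with $k\le n/2^{j-1}$. It appends a block $Z_j$ with at most $k$ columns, each of norm at most $2\theta_j^{-1/2}$. This proves property 2.

We next bound the cost of stage $j$. By Lemma 4, applied to each earlier block, $AZ$ costs $\tilde O(n^\omega v)$. Its entries are multiples of $2^{-v-\ell}$, and its norm is at most $2$ by (5). Hence $AZ$ has length $O(v)$. Lemma 4 then gives $G=(AZ)^TZ$ and $C=(AZ)^TU$ at the same cost. These also have length $O(v)$, because their norms are bounded.

For step (a) it suffices to compute $G^{-1}C$ within $\xi\theta_{j-1}^{1/2}/2$. This is a precision of $O(2^jv)=O(nv/k)$ bits, so Lemma 5 applies. The products of the blocks of $Z$ with the corresponding rows of the result are covered by Lemma 4, as are $A\hat H$, $\hat H^T(A\hat H)$ and $\hat H\hat O$. By Theorem 2, the diagonalization in step (b) costs

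$$\tilde O\big((n/2^{j-1})^\omega\,2^jv\big)=\tilde O(n^\omega v).$$

The scalar square roots and roundings cost $\tilde O(n^2v)$. There are $O(\log2n)$ stages, so the total cost is as stated.

For property 3, order the columns so that the diagonal entries $d_i$ of $D=|\Lambda|^{1/2}$ are nonincreasing. Let $\operatorname{up}(M)$ denote the strictly upper triangular part of $M$ plus half of its diagonal. Since $\|E\|_F\le\sqrt n\,\eta\le1/4$, the map

$$N\mapsto\Sigma\operatorname{up}(E-N^T\Sigma N)$$

sends the upper triangular matrices with $\|N\|_F\le2\|E\|_F$ into themselves. By Brouwer's theorem it has a fixed point, and then $\Sigma+E=(I+N)^T\Sigma(I+N)$.

Put $T=D^{-1}(I+N)D$. As $d_j/d_i\le1$ for $j\ge i$, we have $\|T-I\|\le2\sqrt n\,\eta$. Moreover, $V^TAV=D(\Sigma+E)D=T^T\Lambda T$. Therefore $A=X\Lambda X^T$ with $X=V^{-T}T^T$. From $\|V^{-T}-V\|\le1.01\eta$ we obtain $\|X-V\|\le4\sqrt n\,\eta$ and $\|X^TX-I\|\le10\sqrt n\,\eta$. Both are at most $\varepsilon$. Property 4 now follows from Theorem 1. $\square$

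The whole procedure is listed below.

**Algorithm 1.** `Refinement with doubling precision`

1. `Choose` $v$ `and` $\theta_j$ `by (8); set` $U=I$ `and let` $Z,\Lambda$ `be empty`
2. `For` $j=1,2,\ldots,$ `until` $U$ `is empty Do`
3. $\quad$ `Form` $G=Z^TAZ$ `and` $C=Z^TAU$ `exactly`
4. $\quad$ `Compute` $\hat H\approx U-ZG^{-1}C$ `by Lemma 5`
5. $\quad$ `Diagonalize` $\hat H^TA\hat H$ `by Theorem 2`
6. $\quad$ `Update` $Z,\Lambda,U$ `as in step (c), with threshold` $\theta_j$
7. $\quad$ `If` $U$ `has more than` $n/2^j$ `columns, report "singular" and stop`
8. `EndDo`

Property 3 also controls the eigenvectors, by an argument of the kind used in [10]. Let $Au=\mu u$ with $\|u\|=1$, and put $a=X^Tu$ and $c=X^{-1}u$. Then $\Lambda a=\mu c$ and $\|a-c\|\le2\varepsilon$, so

$$(\Lambda_{ii}-\mu)\,a_i=\mu\,(c_i-a_i). \tag{9}$$

Thus, for any $g>0$, the components $a_i$ with $|\Lambda_{ii}-\mu|\ge g|\mu|$ have total norm at most $2\varepsilon/g$. Only relative gaps enter.

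**Corollary 1.** *Let $A\in\mathcal M(n,\ell)$. The following can be done deterministically.*

1. *If $A$ is symmetric, decide whether it is positive definite, and find its inertia if it is nonsingular, at cost $\tilde O(n^\omega\ell)$.*
2. *If $A$ is nonsingular, compute all its singular values, $\kappa$ and $|\det A|$ with relative error $\varepsilon$, and its polar factor within $\varepsilon$, at cost $\tilde O(n^\omega w)$.*
3. *Find the sign of $\det A$ at cost $\tilde O(n^\omega\ell)$.*

**Proof.** Part 1 is Theorem 3 with $\varepsilon=1/2$.

For part 2, first let $A$ be symmetric. If $\Lambda_{ii}$ and $\mu$ have opposite signs, (9) gives $|a_i|\le|c_i-a_i|$. Hence $\|\Sigma a-\operatorname{sign}(\mu)a\|\le4\varepsilon$, and so $\|X\Sigma X^Tu-\operatorname{sign}(\mu)u\|\le6\varepsilon$. Applying this to an orthonormal eigenbasis yields

$$\|V\Sigma V^T-\operatorname{sign}(A)\|\le(6\sqrt n+3)\varepsilon .$$

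The product can be formed after rounding $V$ to length $O(w)$. For general $A$, apply this to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, with $\varepsilon$ divided by a sufficiently large constant multiple of $n$. The eigenvalues of this matrix are $\pm\sigma_i(A)$, and its sign contains the polar factor of $A$.

For part 3, the same call detects singularity. Otherwise $\operatorname{sign}\det A=\det O$, where $O$ is the polar factor. The eigenvalues of $(O+O^T)/2$ in $(-1,1)$ have even multiplicity. Hence $\det O=(-1)^\nu$, where $\nu$ counts the eigenvalues below any $t\in(-1,1)$. Compute these eigenvalues within $1/(16n)$ by part 2 and Theorem 2. Some $t\in[-1/2,1/2]$ is at distance at least $1/(4n)$ from all computed values, and for this $t$ they give $\nu$ exactly. $\square$

We now return to the system (1).

**Corollary 2.** *Let $A\in\mathcal M(n,\ell)$ be nonsingular. After deterministic preprocessing of cost $\tilde O(n^\omega\ell)$, for every $b$ of length $O(\ell)$ and every $p\ge1$ one can compute $x$ with*

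$$\|b-Ax\|\le2^{-p}\|b\|$$

*at cost $\tilde O(n^2(\ell+p))$.*

**Proof.** Apply Theorem 3 to $A^TA\in\mathcal M(n,2\ell)$ with $\varepsilon=2^{-q-2}$, where $q=\ell+\lceil\log2n\rceil$. The matrix $Q=AZ$ has length $O(q)$, and $\|I-QQ^T\|=\|I-Q^TQ\|\le\varepsilon$.

If $b\ne0$, scale it by a power of two so that $1/2<\|b\|\le1$, and put $r_0=b$. Let $y_m$ be $Q^Tr_m$ rounded within $\varepsilon$, and compute

$$r_{m+1}=2^q(r_m-Qy_m)$$

exactly. If $\|r_m\|\le1$, then $\|r_{m+1}\|\le2^q\cdot3\varepsilon\le1$. So all $r_m$ and $y_m$ have length $O(q)$, and each step costs $\tilde O(n^2q)$. The vector $x=Z\sum_{m<N}2^{-mq}y_m$ satisfies $b-Ax=2^{-Nq}r_N$. Take $N=\lceil(p+1)/q\rceil$. By property 2, the final product with $Z$ costs $\tilde O(n^2(q+p))$. $\square$

The last two consequences use the following known results. A Las Vegas algorithm is a randomized algorithm whose output is always correct.

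**Theorem 4.** (Storjohann) *Let $A_0$ be an integer matrix of order $n$ with $\|A_0\|\le2^\ell$.*

1. ([21]) *The rank of $A_0$ can be computed by a Las Vegas algorithm of expected cost $\tilde O(n^\omega\ell)$.*
2. ([22]; see also [4]) *If $A_0$ is nonsingular, a Las Vegas algorithm of expected cost $\tilde O(n^3\ell)$ computes an outer product adjoint formula. This consists of positive integers $s_1,\dots,s_n$ with product $|\det A_0|$, and integer vectors $f_i,g_i$ with entries in $[0,s_i)$, such that $A_0^{-1}-\sum_if_ig_i^T/s_i$ is an integer matrix.*

The second statement gives the fractional part of the inverse. The condition number enters through the integer part, which Theorem 3 supplies.

**Corollary 3.** *Let $A_0$ be a nonsingular integer matrix of order $n$ with $\|A_0\|\le2^\ell$. Then $A_0^{-1}$ can be computed deterministically within $1/4$ at cost $\tilde O(n^3\ell)$. It can be computed exactly by a Las Vegas algorithm of expected cost $\tilde O(n^3\ell)$.*

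**Proof.** Take $A=2^{-\ell}A_0$, with $Z$, $Q$ and $q$ as in Corollary 2. Then

$$A^{-1}=ZQ^{-1}=\sum_jZ_jW_j,$$

where $W_j$ consists of the at most $n/2^{j-1}$ rows of $Q^{-1}$ that correspond to $Z_j$. For a total error of $1/4$, it suffices to know $W_j$ to $O(2^jq)$ bits. Lemma 5, applied to $Q^T$ and the corresponding columns of $I$, provides this at cost $\tilde O(n^\omega q)$. The product $Z_jW_j$ takes $O(n^3/2^j)$ operations on numbers of $O(2^jq)$ bits, and so costs $\tilde O(n^3q)$. Multiplying by $2^{-\ell}$ gives a matrix $\hat X$ within $1/4$ of $A_0^{-1}$.

Let $F=\sum_if_ig_i^T/s_i$ be as in Theorem 4. Since $\sum_i\log s_i\le n\ell$, each entry of $F$ is a sum of $n$ fractions of total size $O(n\ell)$. Adding them along a binary tree costs $\tilde O(n\ell)$ per entry. Finally, rounding the entries of $\hat X-F$ to the nearest integers gives $A_0^{-1}-F$ exactly. $\square$

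**Corollary 4.** *Let $A\in\mathcal M(n,\ell)$ be symmetric and possibly singular. A Las Vegas algorithm of expected cost $\tilde O(n^\omega w)$ finds its inertia and computes all its nonzero eigenvalues with relative error $\varepsilon$.*

**Proof.** Find the rank $r$ by Theorem 4. We may assume $r>0$. A nonzero minor of $2^\ell A$ has at most $n\ell$ prime divisors. Hence fast elimination modulo a random one of the first $2n\ell$ primes finds $r$ independent columns $B$ of $A$ with probability at least $1/2$. Repeat until it does.

Apply Theorem 3 to $B^TB$ with tolerance $\varepsilon/8$, and put $Q=BZ$. Then $Q$ has length $O(w)$, and $Q=RT$, where $R$ is an orthonormal basis of the range of $A$ and $\|T^TT-I\|\le\varepsilon/8$. The eigenvalues of $R^TAR$ are the nonzero eigenvalues of $A$. By Theorem 1, those of $Q^TAQ$ agree with them to relative error $\varepsilon/8$. A second application of Theorem 3, to $Q^TAQ/2$ with the same tolerance, completes the proof. $\square$

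## 3. Illustrative examples

The following examples are worked out analytically. They show where the method gains and where it does not. We report no machine experiments.

**Example 1.** Let $a=2^s$ with $s\ge1$, and let $B$ be upper bidiagonal with $1$ on the diagonal and $-a$ above it. The SPD matrix $A_0=BB^T$ has norm at most $2^\ell$ with $\ell=2s+2$. Since $(B^{-1})_{ij}=a^{j-i}$ for $j\ge i$,

$$(A_0^{-1})_{ij}\ge a^{i+j-2}.$$

Thus $\log\kappa=\Theta(n\ell)$. The inverse occupies $\Omega(n^3\ell)$ bits, so Corollary 3 is optimal up to logarithmic factors.

The leading submatrix of order $n-1$ has all its eigenvalues above $(a-1)^2$. Hence $2^{-\ell}A_0$ has $n-1$ eigenvalues above $1/16$, and Algorithm 1 accepts them in the first stage. At most one column is carried to a precision of order $nw$.

**Example 2.** Take $a=2$ and form the direct sum of $n/m$ matrices from Example 1, each of order $m$. It has $n/m$ eigenvalues at most $4^{1-m}$. So at every scale, the count of small eigenvalues that we derived from (2) is sharp up to a constant factor. If the orders $m=2,4,8,\dots$ are mixed with about equal total dimension, there are $\Omega(n/(m\log n))$ such eigenvalues for all $m\le n/\log n$ at once. This is why the method uses a sequence of thresholds and not a single one.

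**Example 3.** The third test matrix of [17] is $ee^T+\gamma I$, where $e$ is the vector of ones. Take $\gamma=2^{-s}$ and scale the matrix into $\mathcal M(n,\ell)$, with $\ell=s+\lceil\log(n+1)\rceil$. All eigenvalues are then at least $2^{-\ell}$, and Algorithm 1 stops after one stage. Here $\log\kappa=O(\ell)$, so a constant multiple of the input precision already suffices and the later stages bring no gain.

Table 1 compares our bounds with the earlier ones known to us. Logarithmic factors are omitted. The letters D, LV and MC stand for deterministic, Las Vegas and Monte Carlo.

Table 1. Bit costs for matrices in $\mathcal M(n,\ell)$.

| Problem | Earlier bounds | New bound |
|---|---|---|
| Positive definiteness ($A$ symmetric) | $n^{\omega+1}\ell$ (D); about $n^{2.7}\ell$ (MC) [12] | $n^\omega\ell$ (D) |
| Inertia, and eigenvalues to fixed relative accuracy ($A$ symmetric, nonsingular) | $n^{\omega+1}\ell$ (D); about $n^{2.7}\ell$ (MC) [12] | $n^\omega\ell$ (D) |
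| $Z$ with $\lVert Z^TAZ-I\rVert\le1/2$ ($A$ SPD) | $n^\omega(\ell+\log\kappa)$ (D) [8] | $n^\omega\ell$ (D) |
| Sign of the determinant | $n^{\omega+1}\ell$ (D); $n^\omega\ell$ (LV) [20] | $n^\omega\ell$ (D) |
| Exact inverse ($A$ nonsingular) | $n^{\omega+1}\ell$ (D); $n^3(\ell+\log\kappa)$ (LV) [22] | $n^3\ell$ (LV) |

## 4. Conclusion

A nonsingular symmetric fixed-point matrix can be preconditioned, and diagonalized with high relative accuracy, at the bit cost of one matrix product up to logarithmic factors. The method is deterministic and its cost does not depend on the condition number. It also removes the condition number from the cost of refinement for (1) and of randomized exact inversion.

Three restrictions remain. The parameter $\ell$ is a fixed-point length, so for floating-point data it includes the spread of the exponents. Singularity is detected deterministically, but the spectrum of a singular matrix and the exact inverse of a general nonsingular one are obtained with randomization. Finally, the bounds are asymptotic, and we have not tried to reduce the logarithmic factors to a practical size.

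## References

[1] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, *Found. Comput. Math.*, 23 (2023) 1959–2047.

[2] M. Ben-Or and P. Tiwari, Simple algorithms for approximating all roots of a polynomial with real roots, *J. Complexity*, 6 (1990) 417–442.

[3] S. Birmpilis, G. Labahn and A. Storjohann, Deterministic reduction of integer nonsingular linear system solving to matrix multiplication, *Proc. ISSAC*, 2019, 58–65.

[4] S. Birmpilis, G. Labahn and A. Storjohann, A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix, *J. Symbolic Comput.*, 116 (2023) 146–182.

[5] R. Byers and H. Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, *SIAM J. Matrix Anal. Appl.*, 30 (2008) 822–843.

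[6] K. L. Clarkson, Safe and effective determinant evaluation, *Proc. FOCS*, 1992, 387–395.

[7] M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, *Theory of Computing*, 16 (2020), article 15.

[8] J. Demmel, I. Dumitriu and O. Holtz, Fast linear algebra is stable, *Numer. Math.*, 108 (2007) 59–91.

[9] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić and Z. Drmač, Computing the singular value decomposition with high relative accuracy, *Linear Algebra Appl.*, 299 (1999) 21–80.

[10] S. C. Eisenstat and I. C. F. Ipsen, Relative perturbation techniques for singular value problems, *SIAM J. Numer. Anal.*, 32 (1995) 1972–1988.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[12] E. Kaltofen and G. Villard, On the complexity of computing determinants, *Comput. Complexity*, 13 (2004) 91–130.

[13] R. S. Martin, G. Peters and J. H. Wilkinson, Iterative refinement of the solution of a positive definite system of equations, *Numer. Math.*, 8 (1966) 203–216.

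[14] T. Ogita and S. Oishi, Accurate and robust inverse Cholesky factorization, *Nonlinear Theory and Its Applications, IEICE*, 3 (2012) 103–111.

[15] V. Y. Pan, G. Qian and A.-L. Zheng, Randomized matrix computations, arXiv:1210.7476.

[16] S. M. Rump, Inversion of extremely ill-conditioned matrices in floating-point, *Japan J. Indust. Appl. Math.*, 26 (2009) 249–277.

[17] D. K. Salkuyeh and A. Fahim, A new iterative refinement of the solution of ill-conditioned linear system of equations, *Int. J. Comput. Math.*, 88 (2011) 950–956.

[18] R. Shah, Fast Hermitian diagonalization with nearly optimal precision, arXiv:2408.09880.

[19] A. Sobczyk, Deterministic complexity analysis of Hermitian eigenproblems, arXiv:2410.21550.

[20] A. Storjohann, The shifted number system for fast linear algebra on integer matrices, *J. Complexity*, 21 (2005) 609–650.

[21] A. Storjohann, Integer matrix rank certification, *Proc. ISSAC*, 2009, 333–340.

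[22] A. Storjohann, On the complexity of inverting integer and polynomial matrices, *Comput. Complexity*, 24 (2015) 777–821.

[23] K. Y. Volokh and O. Vilnay, Pin-pointing solution of ill-conditioned square systems of linear equations, *Appl. Math. Lett.*, 13 (2000) 119–124.

[24] Z. Wan, An algorithm to solve integer linear systems exactly using numerical methods, *J. Symbolic Comput.*, 41 (2006) 621–632.

[25] X. Wu, R. Shao and Y. Zhu, New iterative improvement of a solution for an ill-conditioned system of linear equations based on a linear dynamic system, *Comput. Math. Appl.*, 44 (2002) 1109–1116.
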